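# On the Capacity of a Peak-limited Sample-based Photon-counting Receiver: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the capacity theorem of Jiang, Gong, Wang and Xu for a photon-counting receiver with dead time. As in their work, the input has only a peak power constraint, electrical noise is neglected, and the sampling interval is at least the dead time. We give a short proof of the whole theorem. A linear term is added to the binary entropy function so that it takes equal values at the two extreme detection probabilities. The capacity per sample is then the maximum of this function minus its minimum between these probabilities. The sign of one derivative gives both the optimality of on-off keying and the optimal duty cycle. The argument also identifies all optimal inputs for each finite number of samples. Finally, we give short derivations of the known limits of the capacity and duty cycle for small dead time and for low and large peak power, when the sampling interval equals the dead time.

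**Key Words:** Poisson channel, capacity, dead time, duty cycle, binary entropy.

## I. Introduction

In ultraviolet scattering links [1], the received light is often so weak that the receiver has to detect individual photons. Such links are modeled by the Poisson channel. For a perfect receiver, the continuous-time capacity was determined in [2]–[4], and the optimal inputs in discrete time are studied in [5], [6].

A practical receiver cannot separate photons that arrive within its dead time, and it samples at a finite rate [7]. Jiang, Gong, Wang and Xu [8] found the peak-limited capacity of such a receiver, assuming no electrical noise and a sampling interval no shorter than the dead time. Their main capacity result, [8, Theorem 11], states that the optimal input is on-off keying (OOK), and gives the duty cycle and capacity in closed form. Related work treats multiple users [9] and quantized photon counts [10].

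Two routes to this theorem are available. The proof in [8] first reduces the problem to one sample. It then fixes the mean detection probability and invokes an extremal property of two-point distributions, as in the continuous-time theory [2]–[4]. Finally, it optimizes the duty cycle, using an auxiliary lemma on convex functions to show that the stationary point is feasible. The second route uses the general optimality conditions for capacity [11, Section 4.5], [12]. One solves an equal-divergence equation for the two extreme inputs, verifies that the solution comes from a probability distribution, and checks the remaining inputs. For binary channels, the formula goes back to Muroga [13] and Silverman [14], and the feasibility step is revisited by Cowell [15].

In this work, we prove the theorem directly from the subadditivity of entropy and one observation: a certain function rises and then falls, and has equal values at the two ends of an interval. This observation excludes intermediate input levels, locates the duty cycle, and shows that it is feasible and unique. No extremal theorem for distributions or optimality criterion for capacity is needed.

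The ingredients are classical. The closest idea is Muroga's [13], who writes the conditional entropy as a linear function of the output distribution; see also [15, Section 2]. The associated picture of a chord and a parallel tangent to the entropy curve goes back to Shannon [16]. Our contribution is the shorter argument obtained by applying this linear term to all waveforms at once. The capacity formula and its limits are not new. The bounds for long symbol duration in [8] concern a separate problem and are not considered here.

Section II describes the model. Section III states the capacity theorem and the two steps of its proof. Section IV treats the asymptotic properties, and Section V concludes. The entire proof of the capacity theorem is in Appendix A.

## II. System Model

### A. Signal Model

Information is measured in nats. We write $Z_{[L]}=(Z_1,\dots,Z_L)$ and $h_b(x)=-x\ln x-(1-x)\ln(1-x)$, with $0\ln0=0$.

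Fix a peak power $A>0$, a background intensity $\Lambda_0\ge0$, a dead time $\tau>0$ and a sampling interval $T_s\ge\tau$. An input is a measurable random waveform $\Lambda^T=\{\Lambda(t):0\le t\le T\}$ with $0\le\Lambda(t)\le A$. Given the input, photons arrive as a Poisson process of intensity $\Lambda(t)+\Lambda_0$.

The receiver takes $L=\lfloor T/T_s\rfloor$ samples. Sample $Z_i$ equals $1$ if some photon arrives in the window $W_i=(iT_s-\tau,iT_s]$, and equals $0$ otherwise. Define

$$
p(x)=1-e^{-x\tau},\qquad p_0=p(\Lambda_0),\qquad p_1=p(A+\Lambda_0),
$$

so that $0\le p_0<p_1<1$. The windows are disjoint. Hence the samples are conditionally independent given $\Lambda^T$, with

$$
S_i\triangleq\mathbb P(Z_i=1\mid\Lambda^T)=p\Big(\Lambda_0+\frac1\tau\int_{W_i}\Lambda(t)\,\mathrm dt\Big)\in[p_0,p_1].\tag{1}
$$

We call window $i$ *off* if $\Lambda(t)=0$ almost everywhere on $W_i$, and *on* if $\Lambda(t)=A$ almost everywhere on $W_i$. By (1), these conditions are equivalent to $S_i=p_0$ and $S_i=p_1$, respectively.

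### B. The Capacity for Unrestricted Symbol Duration

The waveform may vary arbitrarily fast, and its values in different windows may be dependent. Following [8], the capacity is

$$
C_{T_s,\tau}=\lim_{T\to\infty}\frac1T\sup I(\Lambda^T;Z_{[L]}),\tag{2}
$$

where the supremum is over all inputs.

## III. Capacity for Sampling Time $T_s\ge\tau$

For a duty cycle $\mu\in[0,1]$, let

$$
\hat p(\mu)=(1-\mu)p_0+\mu p_1,\qquad F(\mu)=h_b\big(\hat p(\mu)\big)-(1-\mu)h_b(p_0)-\mu h_b(p_1).
$$

Further define

$$
a=\exp\Big(-\frac{h_b(p_1)-h_b(p_0)}{p_1-p_0}\Big),\qquad q=\frac a{1+a},\qquad\mu^*=\frac{q-p_0}{p_1-p_0}.\tag{3}
$$

**Theorem 1.** *Let $A>0$, $\Lambda_0\ge0$ and $T_s\ge\tau>0$.*

*(i) The duty cycle $\mu^*$ lies in $(0,1)$, is the unique maximizer of $F$ on $[0,1]$, and satisfies*

$$
h_b(p_1)-h_b(p_0)=h_b'\big(\hat p(\mu^*)\big)(p_1-p_0).\tag{4}
$$

*(ii) For each $T\ge T_s$, the maximum of $I(\Lambda^T;Z_{[L]})$ is $LF(\mu^*)$. An input attains it if and only if the windows are independently on with probability $\mu^*$ and off with probability $1-\mu^*$.*

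*(iii) The capacity is*

$$
C_{T_s,\tau}=\frac1{T_s}\max_{0\le\mu\le1}F(\mu)=\frac{F(\mu^*)}{T_s}=\frac{\ln(1+a)-h_b(p_1)-p_1\ln a}{T_s}.\tag{5}
$$

**Remark 1.** The case $T_s=\tau$ contains every assertion of [8, Theorem 11]. The case $T_s>\tau$ gives the extension in [8, Section V-B].

The proof has two steps, both concerning the function

$$
g(x)\triangleq h_b(x)+x\ln a,\qquad0\le x\le1.
$$

The definition of $a$ says precisely that $g(p_0)=g(p_1)$.

In **Step 1**, we locate the extrema of $g$.

**Proposition 1.** *We have $p_0<q<p_1$. On $[p_0,p_1]$, the function $g$ attains its maximum exactly at $q$, and its minimum exactly at $p_0$ and $p_1$.*

*Proof:* See Appendix A-A.

In **Step 2**, we show that the difference of these extrema is the largest possible information per sample.

**Proposition 2.** *For $T\ge T_s$, every input satisfies*

$$
I(\Lambda^T;Z_{[L]})\le L\,[g(q)-g(p_0)].
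$$

*Equality holds exactly for the inputs described in Theorem 1(ii).*

*Proof:* See Appendix A-B.

Appendix A-C rewrites these two propositions in terms of $F$, which gives Theorem 1.

**Remark 2.** The difference $g(q)-g(x)$ equals the Kullback–Leibler divergence $KL(\mathrm{Bernoulli}(x)\,\|\,\mathrm{Bernoulli}(q))$. Thus $g(p_0)=g(p_1)$ is the classical equal-divergence condition [11]–[13]. This explains the choice of $a$, but the proof does not rely on that theory. Proposition 1 replaces the fixed-mean extremal problem, the duty cycle optimization and the auxiliary lemma of [8].

## IV. Asymptotic Properties of the Capacity

Throughout this section, $T_s=\tau$. The results below are due to [8, Section VI], where they are obtained by successive expansions of $a$, $\mu^*$ and $F(\mu^*)$. We avoid these expansions by using (5) and by passing to the limit in $F$ before maximizing. Theorem 1 does not depend on this section.

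### A. Asymptotic Property for $\tau\to0$

Let $\eta(x)=-x\ln x$. By [2]–[4], the continuous-time Poisson channel with peak power $A$, background intensity $\Lambda_0$ and no average power constraint has capacity

$$
C_{Poi}=\max_{0\le\mu\le1}G(\mu),\qquad G(\mu)=\eta(\Lambda_0+\mu A)-(1-\mu)\eta(\Lambda_0)-\mu\,\eta(\Lambda_0+A).
$$

The function $G$ is strictly concave, and its unique maximizer $\mu_{Poi}$ is the optimal duty cycle of that channel.

**Theorem 2.** *For fixed $A>0$ and $\Lambda_0\ge0$, we have $C_{\tau,\tau}\to C_{Poi}$ and $\mu^*\to\mu_{Poi}$ as $\tau\to0$.*

*Proof:* See Appendix B-A.

### B. Asymptotic Properties for $A\to0$ and $A\to\infty$

**Theorem 3.** *Fix $\tau>0$ and $\Lambda_0\ge0$, and let $b=\exp\big(h_b(p_0)/(1-p_0)\big)$. The optimal duty cycle and the capacity behave as in Table I.*

**Table I.** Low and large peak power.

| Case | Regime | Limit of $\mu^*$ | $C_{\tau,\tau}$ |
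|---|---|---|---|
| 1 | $A\to0$, $\Lambda_0=0$ | $\dfrac1e$ | $\dfrac Ae+o(A)$ |
| 2 | $A\to0$, $\Lambda_0>0$ | $\dfrac12$ | $\dfrac{\tau(1-p_0)}{8p_0}A^2+o(A^2)$ |
| 3 | $A\to\infty$, $\Lambda_0\ge0$ | $1-\dfrac1{(1+b)(1-p_0)}$ | $\dfrac1\tau\ln\Big(1+\dfrac1b\Big)+o(1)$ |

*Proof:* See Appendix B-B.

For $\Lambda_0=0$ we have $b=1$. In Case 3 the duty cycle then tends to $1/2$ and the capacity to $(\ln2)/\tau$, which is one bit per sample.

## V. Conclusion

We have given a short proof of the capacity theorem of [8] for the peak-limited sample-based receiver with $T_s\ge\tau$. The minimum points of $g$ on $[p_0,p_1]$ give the two signal levels, its maximum point gives the duty cycle, and the difference of the two extreme values is the capacity per sample. We have also recovered the limits for small dead time and for low and large peak power when $T_s=\tau$.

## Appendix A. The Proof of the Capacity Theorem

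### A. Proof of Proposition 1

The function $g$ is continuous on $[0,1]$, and

$$
g'(x)=\ln\frac{a(1-x)}x
$$

is positive on $(0,q)$ and negative on $(q,1)$. Thus $g$ strictly increases on $[0,q]$ and strictly decreases on $[q,1]$. Since $p_0<p_1$ and $g(p_0)=g(p_1)$, neither of these intervals contains both points. Hence $p_0<q<p_1$, and the same monotonicity gives the extrema. ∎

### B. Proof of Proposition 2

By (1) and conditional independence,

$$
\begin{aligned}
I(\Lambda^T;Z_{[L]})&=H(Z_{[L]})-\sum_{i=1}^L\mathbb E[h_b(S_i)]\\
&\overset{(a)}\le\sum_{i=1}^L\Big(h_b(\mathbb E[S_i])-\mathbb E[h_b(S_i)]\Big)\\
&\overset{(b)}=\sum_{i=1}^L\Big(g(\mathbb E[S_i])-\mathbb E[g(S_i)]\Big)\\
&\overset{(c)}\le L\,[g(q)-g(p_0)].
\end{aligned}
$$

Here (a) is the subadditivity of entropy, with $\mathbb P(Z_i=1)=\mathbb E[S_i]$. Equality (b) holds because the linear term cancels, and (c) is Proposition 1.

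By Proposition 1, (c) is tight exactly when, for every $i$, $\mathbb E[S_i]=q$ and $S_i\in\{p_0,p_1\}$ almost surely. This means that each window is on with probability $\mu^*$ and off otherwise. Inequality (a) is tight exactly when the samples are independent. Independent on-off windows produce independent samples, so the stated inputs make both inequalities tight.

Conversely, suppose that both are tight. It remains to see that the windows are independent. For any set $B$ of indices, conditional independence of the samples gives

$$
\mathbb P(\text{all windows in }B\text{ are on})=\mathbb E\prod_{i\in B}\frac{S_i-p_0}{p_1-p_0}=\mathbb E\prod_{i\in B}\frac{Z_i-p_0}{p_1-p_0}.
$$

The right side equals $(\mu^*)^{|B|}$, since the $Z_i$ are independent with mean $q$. ∎

### C. Proof of Theorem 1

The linear term also cancels in $F$, so

$$
F(\mu)=g\big(\hat p(\mu)\big)-(1-\mu)g(p_0)-\mu g(p_1)=g\big(\hat p(\mu)\big)-g(p_0).
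$$

By Proposition 1, $F$ is maximal exactly when $\hat p(\mu)=q$, that is, at $\mu^*\in(0,1)$. Equation (4) is $g'(q)=0$. This proves (i).

Since $F(\mu^*)=g(q)-g(p_0)$, part (ii) is Proposition 2. The maximum is attained by sending one independent OOK symbol of duty cycle $\mu^*$ in each sampling interval.

Finally, $L/T\to1/T_s$ in (2). Together with $g(q)=\ln(1+a)$ and $g(p_0)=g(p_1)$, this gives (iii). ∎

## Appendix B. The Proof of the Asymptotic Properties

For a function $f$ and points $x<y$, write

$$
J_f(\mu;x,y)=f\big((1-\mu)x+\mu y\big)-(1-\mu)f(x)-\mu f(y).
$$

Then $F(\mu)=J_{h_b}(\mu;p_0,p_1)$ and $G(\mu)=J_\eta(\mu;\Lambda_0,\Lambda_0+A)$. If $f$ is continuous on $[x,y]$ and twice differentiable on $(x,y)$, the error formula for linear interpolation gives

$$
J_f(\mu;x,y)=-\tfrac12\,\mu(1-\mu)(y-x)^2f''(\xi)\quad\text{for some }\xi\in(x,y).\tag{6}
$$

Apply (6) to $h_b-\eta$, whose second derivative is $-1/(1-x)$. For $c>0$, the function $\eta(cx)-c\,\eta(x)$ is linear in $x$, so $J_\eta(\mu;cx,cy)=cJ_\eta(\mu;x,y)$. Combining these facts,

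$$
\Big|\frac{F(\mu)}c-J_\eta\Big(\mu;\frac{p_0}c,\frac{p_1}c\Big)\Big|\le\frac{(p_1-p_0)^2}{8c(1-p_1)},\qquad0\le\mu\le1.\tag{7}
$$

Suppose that, for some positive normalization $c$, $F/c$ converges uniformly on $[0,1]$ to a continuous function $K$ with a unique maximizer. Then

$$
\frac{F(\mu^*)}c\to\max K,\qquad\mu^*\to\arg\max K.\tag{8}
$$

Indeed, uniform convergence gives the first limit and also $K(\mu^*)\to\max K$. Hence every limit point of $\mu^*$ maximizes $K$.

### A. Proof of Theorem 2

Take $c=\tau$ in (7). The right side is $O(\tau)$, while $p_0/\tau\to\Lambda_0$ and $p_1/\tau\to\Lambda_0+A$. Since $\eta$ is uniformly continuous on bounded subsets of $[0,\infty)$, we have $F/\tau\to G$ uniformly. Now apply (8). ∎

### B. Proof of Theorem 3

**Case 1.** Here $p_0=0$. Taking $c=p_1$ in (7) shows that $F(\mu)/p_1\to J_\eta(\mu;0,1)=-\mu\ln\mu$ uniformly. This function has maximum $1/e$, attained only at $\mu=1/e$. Apply (8) and use $p_1\sim A\tau$.

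**Case 2.** Here $0<p_0<1$. Since $h_b''(x)=-1/(x(1-x))$, equation (6) gives

$$
\frac{F(\mu)}{(p_1-p_0)^2}\to\frac{\mu(1-\mu)}{2p_0(1-p_0)}
$$

uniformly. The limit has maximum $1/(8p_0(1-p_0))$, attained only at $\mu=1/2$. Apply (8) and use $p_1-p_0\sim(1-p_0)A\tau$.

**Case 3.** Here $p_1\to1$, $h_b(p_1)\to0$ and $a\to b$. Substitute these limits in (3) and (5). ∎
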